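# How Far Can Langevin SMC Samplers Be Tuned? A Linear Barrier for Lipschitz, Isotropic Overdamped Kernels and Its Failure under Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) samplers with unadjusted Langevin kernels are tuned by minimizing a divergence between a proposal path and a target path. We ask how small this divergence can be when the forward and backward drifts, the step sizes and the annealing path are all tunable.

For overdamped kernels with Lipschitz drifts, isotropic noise and suitably bounded step sizes, we prove that $T$ steps leave a Kullback–Leibler (KL) divergence of at least $c\delta^2d/T$ on every smooth target in $\mathbb R^d$ with a finite second moment. Here $\delta$ is the target's defect in Stam's inequality, which vanishes only for isotropic Gaussians. With $N$ particles and multinomial resampling at fixed times, the normalizing constant estimate then has relative variance at least $\exp(c\delta^2d/NT)-1$. The rate $d/T$ is attained on well-conditioned log-concave targets.

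Momentum removes this barrier. For every smooth target satisfying Talagrand's inequality, after centering and rescaling, there is a kinetic Langevin sampler with 2-Lipschitz forces that reaches any fixed accuracy with one particle and $O(\log d)$ steps. This is an existence result: the forces need not be gradients or efficiently computable.

## 1. Introduction

Sequential Monte Carlo samplers (Del Moral et al., 2006) and annealed importance sampling (AIS; Neal, 2001) move particles from a reference distribution to a target and correct the error with weights. Unadjusted Langevin kernels are attractive in this role because their weights are explicit for any choice of drift. Kim et al. (2025) exploit this to tune step sizes by greedily minimizing an incremental KL divergence. End-to-end methods go further and learn the backward drift (Doucet et al., 2022) or both drifts (Vargas et al., 2024; Richter & Berner, 2024).

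These methods raise a common question: what is the best sampler that tuning could possibly find? Existing analyses restrict the kernels too much to answer it.

- Some concern invariant kernels (Syed et al., 2024; Patel et al., 2026) or prescribed Langevin drifts (Zhang et al., 2021; Guo et al., 2025).
- For diffusion models with a fixed linear noising process, Sun et al. (2026) give asymptotic path-space lower bounds. In that setting, Akhtar et al. (2026) contrast a $1/T$ error for isotropic reverse kernels with a $1/T^2$ error for full covariances.
- Oracle lower bounds (Ge et al., 2020) do not apply, since a trained drift may encode anything about the target.

Experiments suggest that the form of the kernel matters. Isotropic Gaussian kernels can perform poorly even with exact scores (Grenioux & Noble, 2026), and trained underdamped samplers need fewer steps than overdamped ones (Blessing et al., 2025).

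In this work, we study both kernel families of Kim et al. (2025), Langevin Monte Carlo (LMC) and kinetic LMC (KLMC), with arbitrary Lipschitz vector fields in place of the annealed scores.

- For LMC, we prove a nonasymptotic $d/T$ lower bound under Assumption 1 (§3.1). It requires no product structure and no small-step limit.
- We convert it into particle lower bounds (§3.2) and match its rate on well-conditioned log-concave targets (§3.3).
- For KLMC, we show that $O(\log d)$ steps suffice on smooth targets satisfying Talagrand's inequality (§4). Finding and evaluating the forces is not counted.

On well-conditioned targets whose Stam defect is bounded away from zero, the optimal numbers of steps of the two families are therefore exponentially far apart.

## 2. Background

**Notation.** We identify distributions with their densities and write $\nu(f)=\int f\,d\nu$. For a random vector $W$, set $\|W\|_2=(\mathbb E\|W\|^2)^{1/2}$. Entropy and Fisher information are $H(\nu)=-\nu(\log\nu)$ and $J(\nu)=\nu(\|\nabla\log\nu\|^2)$.

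### 2.1 SMC with Langevin Kernels

The target $\pi=\gamma/Z=e^{-U}$ has a finite second moment, and the reference is $q=\mathcal N(0,I_d)$. The forward and backward kernels are
$$
K_t(x,\cdot)=\mathcal N\big(x+h_tb_t(x),\,2h_tI_d\big),\qquad
L_{t-1}(y,\cdot)=\mathcal N\big(y+\tilde h_t\tilde b_t(y),\,2\tilde h_tI_d\big).
$$
The drifts and step sizes may depend on $\pi$ in any way, but are fixed before the run. They define the proposal and target paths
$$
Q(x_{0:T})=q(x_0)\prod_{t=1}^TK_t(x_{t-1},x_t),\qquad
P(x_{0:T})=\pi(x_T)\prod_{t=1}^TL_{t-1}(x_t,x_{t-1}).
$$

Fix positive functions $\gamma_0=q,\gamma_1,\dots,\gamma_T=\gamma$. SMC starts $N$ particles from $q$ with weights $1/N$. At step $t$, it moves them independently with $K_t$ and multiplies their weights by
$$
\frac{\gamma_t(x_t)\,L_{t-1}(x_t,x_{t-1})}{\gamma_{t-1}(x_{t-1})\,K_t(x_{t-1},x_t)}.
$$
It may then resample, replacing the particles by $N$ weighted copies. Resampling is *unbiased* if the expected total weight of each particle's copies equals its weight. The final total weight $\widehat Z$ estimates $Z$.

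### 2.2 The Stam Defect

Define
$$
\delta(\pi)=\min\Big\{1,\ \log\frac{J(\pi)}d+\frac2d\big(H(\pi)-H(q)\big)\Big\}.
$$
This quantity is nonnegative (Stam, 1959) and vanishes only for isotropic Gaussians (Carlen, 1991). It is invariant under translations, rotations and dilations, so tuning the location and scale of the reference does not affect it.

It also satisfies $\delta(\nu^{\otimes k})=\delta(\nu)$. Hence it is a dimension-free positive constant for powers of any non-Gaussian $\nu$. For a Gaussian, the expression inside the minimum is the log ratio of the arithmetic and geometric means of the precision eigenvalues.

## 3. Limits of Tuning Langevin Monte Carlo

### 3.1 Lower Bound on the Tuning Objectives

**Assumption 1.** There are constants $\beta,A,M\ge1$ such that, for all $t$:

- (a) $\nabla U$, $b_t$ and $\tilde b_t$ are $\beta$-Lipschitz;
- (b) $\beta\max(h_t,\tilde h_t)\le A$;
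- (c) $s_t:=\prod_{i\le t}h_i/\tilde h_i\le M$.

Condition (b) with $A=2$ is the usual stability range of the Euler scheme. Condition (c) is automatic when the forward and backward noise levels agree. For the time-correct backward kernel of Kim et al. (2025), $\tilde h_1=1/2$ and $\tilde h_t=h_{t-1}$, so $s_t=2h_t$. The step sizes may be arbitrarily small, and their sum may be arbitrarily large.

Some of our conclusions also use concentration of the target.

**Assumption 2.** The target satisfies Talagrand's inequality $W_2^2(\nu,\pi)\le2M\,\mathrm{KL}(\nu\|\pi)$ for all $\nu$.

This holds if $\nabla^2U\succeq I_d/M$, and more generally under a log-Sobolev inequality (Otto & Villani, 2000). We write $\kappa=\beta M$.

**Theorem 1.** *Suppose Assumption 1 holds. There is $c>0$, depending only on $A$, such that the following statements hold with*
$$
B=\frac{c\,\delta(\pi)^2}{\kappa^3}\cdot\frac dT .
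$$

- *(a) $\mathrm{KL}(P\|Q)\ge B$.*
- *(b) Under Assumption 2, $\int\sqrt{PQ}\le e^{-B/2}$. In particular, $\mathrm{KL}(Q\|P)\ge B$.*
- *(c) Suppose each of $\pi_0=q,\pi_1,\dots,\pi_T=\pi$ has a $\beta$-Lipschitz score and satisfies Assumption 2. Then*
$$
\sum_{t=1}^T\mathrm{KL}(\pi_{t-1}\otimes K_t\,\|\,\pi_t\otimes L_{t-1})\ge B.
$$

*Proof.* See §A.4.

Part (b) bounds the objective of end-to-end training. Part (c) bounds the sum of the incremental objectives of Kim et al. (2025).

**Idea of the proof.** Suppose a pair $(X,Y)$ has conditionals within KL divergence $\varepsilon$ of $K_t$ and $L_{t-1}$. We show that $X$ and $Y$ have the same entropy and Fisher information, up to a known dilation and an error $O(\sqrt{d\varepsilon}+\varepsilon)$. Fisher information is tested only against Lipschitz fields, which makes it stable under KL perturbations.

The error contains no discretization term, so it can be summed over any number of steps. Passing from $q$ to $\pi$ requires a total change of order $\delta d$, and Cauchy–Schwarz gives $\sum_t\varepsilon_t\gtrsim\delta^2d/T$.

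### 3.2 Consequences for the Number of Particles

**Corollary 1.** *Suppose Assumption 1 holds. For every $N\ge1$ and every choice of $\gamma_1,\dots,\gamma_{T-1}$:*

- *(a) With multinomial resampling at any fixed set of times, possibly empty,*
$$
\operatorname{Var}(\widehat Z/Z)\ge e^{B/N}-1.
$$
- *(b) Under Assumption 2 and without resampling, $\mathbb P(\widehat Z\ge Z/2)\le\sqrt{2N}\,e^{-B/2}$.*
- *(c) Under Assumption 2 and with any unbiased resampling at adaptively chosen times, $\mathbb P(\widehat Z\ge Z/2)\le2N^{T+1}e^{-B/2}$.*

*Proof.* See §A.5.

Fix $A$, $\kappa$ and $\delta>0$. In case (a), relative variance $\epsilon^2$ requires $NT=\Omega(d/\epsilon^2)$. In case (b), a constant success probability requires $T=\Omega(d/\log2N)$. In case (c), it requires $T=\Omega(\sqrt{d/\log2N})$.

### 3.3 Sharpness

**Theorem 2.** *Suppose $U\in C^2$, $I_d/\beta\preceq\nabla^2U\preceq\beta I_d$ and $T\ge4\beta$. There are $6\beta$-Lipschitz drifts such that, with $h_t=\tilde h_t=1/(2t)$,*
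$$
\mathbb E_Q\big[(P/Q)^2\big]\le\exp(9\beta^2d/T).
$$

*Proof.* See §A.6.

In particular, $\mathrm{KL}(P\|Q)\le9\beta^2d/T$. For fixed $\beta$ and $\delta>0$, the optimal cost of relative variance $\epsilon^2\le1$ in the setting of Corollary 1(a) is thus $\Theta(d/\epsilon^2)$.

The construction is a standard denoising diffusion, for which KL bounds of this type are well known (Chen et al., 2023). We include the second-moment version because it matches Corollary 1(a).

## 4. Kinetic Langevin Monte Carlo

KLMC adds a momentum $v\sim q$. Step $t$ first refreshes it,
$$
v_{t-1/2}=\sqrt{1-\rho_t^2}\,v_{t-1}+\rho_t\xi_t,\qquad \xi_t\sim q,
$$
and then applies a leapfrog step with force $F_t$:
$$
v'=v_{t-1/2}+\tfrac{h_t}2F_t(x_{t-1}),\qquad x_t=x_{t-1}+h_tv',\qquad v_t=v'+\tfrac{h_t}2F_t(x_t).
$$
Leapfrog steps preserve volume. With the backward kernel used by Kim et al. (2025), one particle therefore gives the unbiased estimate
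$$
\frac{\widehat Z}Z=\frac{\pi(x_T)}{q(x_0)}\prod_{t=1}^T\frac{q(v_t)}{q(v_{t-1/2})}.\tag{1}
$$

**Theorem 3.** *Suppose $\nabla U$ is $\beta$-Lipschitz and Assumption 2 holds. Suppose also that $\pi$ has mean zero and $H(\pi)=H(q)$. For every $\epsilon\in(0,1/2]$, there is a KLMC sampler with 2-Lipschitz forces, $h_t\in(0,1]$, $\rho_t\in\{0,1\}$ and*
$$
T\le C\,\frac{\kappa}{\epsilon^2}\log\frac{d\kappa}{\epsilon}
$$
*such that one particle gives $\mathbb E|\widehat Z/Z-1|\le\epsilon$. The constant $C$ is absolute.*

*Proof.* See §A.8.

The conditions on the mean and entropy can always be arranged by a translation and a dilation, which leave $\kappa$ and $\delta$ unchanged. For fixed $A$, $\kappa$ and $\delta>0$, an accurate single-particle estimate thus takes $\Omega(d)$ LMC steps but only $O(\log d)$ KLMC steps.

**Idea of the proof.** A volume-preserving map can change the log-density of the position by $\Delta$ if it also dilates the momentum by $e^{\Delta/d}$. This costs about $\Delta^2/d$ in KL divergence, and typically $\Delta^2=O(\kappa d)$. Dividing the change among $n$ fresh momenta reduces the total cost to $O(\kappa/n)$, with no dependence on $d$. We then realize each of the $n$ maps with logarithmically many leapfrog steps.

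## 5. Conclusions

Under Assumption 1, no tuning of overdamped kernels improves on a path divergence of order $d/T$ unless the target's Stam defect is small. Kinetic kernels with Lipschitz forces have no comparable barrier.

The lower bound does not cover state-dependent or time-varying anisotropic noise, and we have not optimized its dependence on $\kappa$. The forces in Theorem 3 are built from exponentially large tables. It remains open how much of the separation survives for gradient forces, or for forces of polynomial description length.

## A. Theoretical Analysis

### A.1 Definitions and Standard Facts

Write $e(k)=\sqrt{dk}+k$. In §§A.2–A.4, the constant $C$ depends only on $A$. For a random vector $X$ with a density, define
$$
V_X(\varphi)=-2\,\mathbb E\operatorname{div}\varphi(X)-\|\varphi(X)\|_2^2,\qquad
J_\Lambda(X)=\sup_{\operatorname{Lip}(\varphi)\le\Lambda}V_X(\varphi).
$$
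Then $0\le J_\Lambda\le2\Lambda d$. We fix $\Lambda=5A\beta$, and also apply $J_\Lambda$ to laws.

We use the following standard facts. For the first two, see Otto & Villani (2000).

1. If $-\nabla^2\log p\succeq aI_d$ with $a>0$, then
$$W_2^2(\nu,p)\le\tfrac2a\mathrm{KL}(\nu\|p)\le a^{-2}\,\nu\big(\|\nabla\log(\nu/p)\|^2\big).$$
2. Talagrand's inequality with constant $M$ implies the Poincaré inequality $\operatorname{Var}_p(f)\le M\,p(\|\nabla f\|^2)$.
3. If $aI_d\preceq-\nabla^2\log p\preceq a'I_d$ with $a>0$, then $I_d/a'\preceq\operatorname{Cov}(p)\preceq I_d/a$ (Cramér–Rao and Brascamp–Lieb).
4. A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant (Kirszbraun).
5. A nonnegative square matrix with row and column sums at most one is a convex combination of matrices of partial injections (the substochastic form of Birkhoff's theorem).

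### A.2 Approximate Integration by Parts (Lemma 1)

The change of variables below is the finite-dimensional form of a standard device on Wiener space (Üstünel & Zakai, 2000).

**Lemma 1.** *Let $p=e^{-W}$ be a density with $\beta_0$-Lipschitz $\nabla W$. Let $X\sim\nu$ have a finite second moment, with $k=\mathrm{KL}(\nu\|p)<\infty$. For every $\ell$-Lipschitz field $u$,*
$$
\big|\mathbb E[\operatorname{div}u(X)-u(X)\cdot\nabla W(X)]\big|\le4\ell\,e(k)+\sqrt{2\beta_0k}\,\|u(X)\|_2.\tag{2}
$$
*If $p=q$, then also*
$$
|\nu(\operatorname{div}u)-q(\operatorname{div}u)|\le C\ell\,e(k).\tag{3}
$$

*Proof.* For $|\theta|\ell\le1/2$, the map $x\mapsto x+\theta u(x)$ is a bi-Lipschitz bijection. Hence $p_\theta(x)=p(x+\theta u(x))\det(I+\theta Du(x))$ is a probability density.

The power series of the logarithm gives $\log\det(I+\theta Du)\ge\theta\operatorname{div}u-\theta^2\ell^2d$. Since $\mathrm{KL}(\nu\|p_\theta)\ge0$,
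$$
k\ge\nu\big(\log(p_\theta/p)\big)\ge\theta\,\nu(\operatorname{div}u-u\cdot\nabla W)-\theta^2S,
\qquad S=\ell^2d+\tfrac{\beta_0}2\|u(X)\|_2^2.
$$
Optimizing over admissible $\theta$ of either sign bounds the left side of (2) by $2\sqrt{kS}+4\ell k$. This proves (2).

For (3), subtract a constant so that $q(u)=0$. Couple $X$ with $G\sim q$ so that $\|X-G\|_2\le\sqrt{2k}$. The Poincaré inequality gives $\|u(G)\|_2\le\ell\sqrt d$, and hence $\|u(X)\|_2\le\ell(\sqrt d+\sqrt{2k})$. Therefore
$$
|\mathbb E[X\cdot u(X)-G\cdot u(G)]|\le C\ell\,e(k).
$$
Now apply (2) to both $\nu$ and $q$. ∎

Taking $\nu=p=\pi$ in (2) gives exact integration by parts. Thus $V_\pi(\varphi)=J(\pi)-\pi(\|\varphi+\nabla U\|^2)$, and
$$
J_\Lambda(\pi)=J(\pi)=\pi(\Delta U)\le\beta d.\tag{4}
$$

### A.3 Conservation over One Step (Lemma 2)

This is the main estimate. It is a stability result related to the classical fact that two Gaussian conditionals with constant covariances force a Gaussian joint law (Arnold et al., 1999).

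**Lemma 2.** *Let $K$ and $L$ be kernels as in §2.1, with step sizes $h,\tilde h$, satisfying Assumption 1(a,b). Let $(X,Y)$ have a density, a finite second moment and finite $H(X)$. Suppose*
$$
\varepsilon=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y|X)\,\|\,K(X,\cdot)\big)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X|Y)\,\|\,L(Y,\cdot)\big)
$$
*is finite, and put $e=e(\varepsilon)$. Then*
$$
\big|H(Y)-H(X)-\tfrac d2\log(h/\tilde h)\big|\le Ce,\tag{5}
$$
$$
\big|hJ_\Lambda(Y)-\tilde hJ_\Lambda(X)\big|\le C\beta(h+\tilde h)\,e.\tag{6}
$$

*Proof.* Let $m=\mathrm{id}+hb$ and $\tilde m=\mathrm{id}+\tilde h\tilde b$ be the kernel means. Set
$$
\sigma^2=2h,\qquad\tau^2=2\tilde h,\qquad\alpha=\beta\min(h,\tilde h),\qquad
\xi=\frac{Y-m(X)}\sigma,\qquad\tilde\xi=\frac{X-\tilde m(Y)}\tau .
$$

**Conditional estimates.** By Fact 1, $\xi$ can be coupled with a standard Gaussian independent of $X$ at $L^2$ distance at most $\sqrt{2\varepsilon}$. For $\ell$-Lipschitz $\varphi$, this gives
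$$
\big|\|\xi\|_2-\sqrt d\big|\le\sqrt{2\varepsilon},\qquad
\|\mathbb E[\xi|X]\|_2\le\sqrt{2\varepsilon},\qquad
\|\mathbb E[\varphi(Y)|X]-K\varphi(X)\|_2\le\ell\sigma\sqrt{2\varepsilon}.\tag{7}
$$
Let $u(x,y)$ be $\ell$-Lipschitz in $y$. Applying Lemma 1 conditionally on $X$ and averaging with Cauchy–Schwarz gives
$$
\big|\mathbb E[\xi\cdot u-\sigma\operatorname{div}_yu]\big|\le4\sigma\ell e+\sqrt{2\varepsilon}\,\|u\|_2,\tag{8}
$$
$$
\Big|\mathbb E\operatorname{div}_yu(X,Y)-\mathbb E\!\int K(X,dy)\operatorname{div}_yu(X,y)\Big|\le C\ell e.\tag{9}
$$
All three displays also hold with the roles of $X$ and $Y$ exchanged.

**Entropy.** The first term of $\varepsilon$ equals $-H(Y|X)+\frac d2\log(2\pi\sigma^2)+\frac12\|\xi\|_2^2$. By (7), $H(Y|X)=H(q)+d\log\sigma+O(e)$. Likewise, $H(X|Y)=H(q)+d\log\tau+O(e)$. Subtracting proves (5).

**Comparison of the step sizes.** Apply (8) with $u=\tilde\xi$, and its mirror image with $u=\xi$:
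$$
\mathbb E[\xi\cdot\tilde\xi]
=-\tfrac\sigma\tau\,\mathbb E\operatorname{div}\tilde m(Y)+O\big((1+\tfrac\sigma\tau)e\big)
=-\tfrac\tau\sigma\,\mathbb E\operatorname{div}m(X)+O\big((1+\tfrac\tau\sigma)e\big).
$$
We have $|\operatorname{div}m-d|\le\beta hd$ and $|\operatorname{div}\tilde m-d|\le\beta\tilde hd$. Multiplying by $\sigma\tau$ therefore gives, for some $C_1=C_1(A)\ge1$,
$$
\frac{|h-\tilde h|}{h+\tilde h}\le2\alpha+C_1\frac ed.\tag{10}
$$

If $e\ge d/(4C_1)$, then (6) follows from $0\le J_\Lambda\le2\Lambda d$. Assume from now on that $e<d/(4C_1)$, so that $\varepsilon\le d$. Then
$$
\max(h/\tilde h,\ \tilde h/h)\le8A.\tag{11}
$$
Indeed, if $\alpha\le1/8$, then (10) bounds this ratio by 3. Otherwise (11) follows from Assumption 1(b).

**Case 1: $e\ge\alpha d$.** By (10), $|h-\tilde h|d\le C(h+\tilde h)e$. It therefore suffices to show that $|J_\Lambda(Y)-J_\Lambda(X)|\le C\beta e$.

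Let $\varphi$ be $\Lambda$-Lipschitz with $V_Y(\varphi)\ge0$, so that $\|\varphi(Y)\|_2^2\le2\Lambda d$. The field $\varphi_-=K\varphi/(1+\beta h)$ is also $\Lambda$-Lipschitz. The chain rule, (9) and (11) give
$$
|\mathbb E\operatorname{div}\varphi_-(X)-\mathbb E\operatorname{div}\varphi(Y)|\le C\Lambda(\beta hd+e)\le C\Lambda e.
$$
By (7) and $\Lambda\sigma^2\le C$,
$$
\|\varphi_-(X)\|_2^2\le\big(\|\varphi(Y)\|_2+\Lambda\sigma\sqrt{2\varepsilon}\big)^2\le\|\varphi(Y)\|_2^2+C\Lambda e.
$$
Thus $V_Y(\varphi)\le J_\Lambda(X)+C\beta e$. Take the supremum over $\varphi$, and then exchange $X$ and $Y$.

**Case 2: $e<\alpha d$.** Now $\varepsilon\le e^2/d\le\alpha e$, and (10)–(11) give $|\tau/\sigma-1|\le C\alpha$. We write $\approx$ for equality up to an error $C\alpha e$.

Replace $(X,Y)$ by $(X/\tau,Y/\sigma)$ and rescale the kernels, keeping the same symbols. Both kernels now have covariance $I_d$. Their means are $m=\mathrm{id}+a$ and $\tilde m=\mathrm{id}+\tilde a$, where $a$ and $\tilde a$ are $C\alpha$-Lipschitz. By the scaling of $J_\Lambda$, it suffices to prove
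$$
J_{\Lambda\sigma^2}(Y)\approx J_{\Lambda\tau^2}(X).\tag{12}
$$

Define approximate scores
$$
g_X=K\tilde m-\mathrm{id}=a+K\tilde a,\qquad g_Y=Lm-\mathrm{id}=\tilde a+La.
$$
The Lipschitz constant of $K\tilde m-\mathrm{id}$ is unchanged by the rescaling. By (11), it is at most $\beta h+\beta\tilde h(1+A)\le\Lambda\tau^2$. Similarly, $\operatorname{Lip}(g_Y)\le\Lambda\sigma^2$. Both fields are therefore admissible in (12). Note also that $\Lambda\sigma^2,\Lambda\tau^2\le C\alpha$.

Put
$$
w=a(X)+\tilde a(Y)=-(\xi+\tilde\xi),\qquad u=w-g_Y(Y)=a(X)-La(Y).
$$
The field $u$ is $C\alpha$-Lipschitz in each variable. The coupling behind (7) and the Gaussian Poincaré inequality give
$$
\|u\|_2\le C\alpha\sqrt d,\qquad\|\mathbb E[u|Y]\|_2\le C\alpha\sqrt\varepsilon,\qquad\|g_Y(Y)\|_2\le\|w\|_2+\|u\|_2\le C\sqrt d.\tag{13}
$$

*The approximate scores are nearly optimal.* Let $\varphi$ be admissible for $Y$, and put $\psi=\varphi-g_Y$. Then
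$$
V_Y(\varphi)-V_Y(g_Y)=-2\,\mathbb E\big[(\operatorname{div}\psi+\psi\cdot g_Y)(Y)\big]-\|\psi(Y)\|_2^2.
$$
By (8), we may replace $\operatorname{div}\psi$ by $\xi\cdot\psi$ at a cost of $C\alpha e+C\sqrt\varepsilon\|\psi(Y)\|_2$. Moreover, $\xi+g_Y(Y)=-\tilde\xi-u$, whose conditional mean given $Y$ has $L^2$ norm at most $C\sqrt\varepsilon$. The displayed difference is thus at most
$$
C\alpha e+C\sqrt\varepsilon\,\|\psi(Y)\|_2-\|\psi(Y)\|_2^2\le C\alpha e+C\varepsilon\le C\alpha e.
$$
Hence $J_{\Lambda\sigma^2}(Y)\approx V_Y(g_Y)$.

*Their value is symmetric.* Let $S=\mathbb E[\operatorname{div}a(X)+\operatorname{div}\tilde a(Y)]$. Applying (8) and its mirror image to $u$, and using (13), gives
$$
\mathbb E[\xi\cdot u]\approx\mathbb E[\operatorname{div}\tilde a(Y)-\operatorname{div}g_Y(Y)],\qquad
\mathbb E[\tilde\xi\cdot u]\approx\mathbb E\operatorname{div}a(X).
$$
Adding these yields $\mathbb E[w\cdot u]\approx\mathbb E\operatorname{div}g_Y(Y)-S$. By (13), $\mathbb E[g_Y(Y)\cdot u]\approx0$. Therefore
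$$
\|g_Y(Y)\|_2^2=\|w\|_2^2-\mathbb E[w\cdot u]-\mathbb E[g_Y(Y)\cdot u]\approx\|w\|_2^2+S-\mathbb E\operatorname{div}g_Y(Y).
$$

For almost every $y$, the chain rule gives
$$
\operatorname{div}(La)(y)=\int L(y,dx)\operatorname{div}_x\big[D\tilde m(y)\,a(x)\big].
$$
The bracketed field is $C\alpha$-Lipschitz in $x$. The mirror image of (9) therefore gives
$$
\mathbb E\operatorname{div}g_Y(Y)\approx S+\mathbb E\operatorname{tr}[D\tilde a(Y)Da(X)].
$$
Combining these identities,
$$
J_{\Lambda\sigma^2}(Y)\approx-2S-\mathbb E\operatorname{tr}[D\tilde a(Y)Da(X)]-\|w\|_2^2.
$$
The right side is invariant under exchanging $(X,a)$ with $(Y,\tilde a)$. The same argument shows that it approximates $J_{\Lambda\tau^2}(X)$, which proves (12). ∎

### A.4 Proof of Theorem 1

**Endpoints.** Let $X\sim\nu$ and $k=\mathrm{KL}(\nu\|q)$. Then $\|X\|_2\le\sqrt d+\sqrt{2k}$. By (2) and completing the square, $V_X(\varphi)\le(\|X\|_2+\sqrt{2k})^2+8\Lambda e(k)$ for every $\Lambda$-Lipschitz $\varphi$. Together with $H(\nu)=-\nu(\log q)-k$, this gives
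$$
J_\Lambda(\nu)\le d+C\beta e(k),\qquad H(\nu)\le H(q)+Ce(k).\tag{14}
$$

Next let $k=\mathrm{KL}(\nu\|\pi)$, and suppose Assumption 2 holds. Then $\|\nabla U(X)\|_2$ is within $\sqrt{2\beta\kappa k}$ of $\sqrt{J(\pi)}$. Apply (2) with $u=\nabla U$ in the identity
$$
V_X(-\nabla U)=\|\nabla U(X)\|_2^2+2\nu(\Delta U-\|\nabla U\|^2).
$$
For the entropy, use $H(\nu)=\nu(U)-k$ and the smoothness bound $\nu(U)\ge\pi(U)-\sqrt{2MkJ(\pi)}-\kappa k$. With (4), we obtain
$$
J(\pi)\le J_\Lambda(\nu)+C\beta\sqrt\kappa\,e(k),\qquad H(\pi)\le H(\nu)+C\kappa\,e(k).\tag{15}
$$
When $\nu=\pi$, (15) holds without Assumption 2.

**Summation.** Let $R$ be a path law with $\mathcal K=\mathrm{KL}(R\|Q)+\mathrm{KL}(R\|P)<\infty$. Assume that either $R=P$ or Assumption 2 holds. Since $Q$ has Gaussian tails, $R$ has a finite second moment.

Let $\varepsilon_t$ be the quantity in Lemma 2 for $(X_{t-1},X_t)$ under $R$. Set $k_0=\mathrm{KL}(R_0\|q)$ and $k_T=\mathrm{KL}(R_T\|\pi)$. The chain rule and convexity of KL give $k_0+k_T+\sum_t\varepsilon_t\le\mathcal K$. Hence
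$$
\mathcal E:=e(k_0)+e(k_T)+\sum_te(\varepsilon_t)\le\sqrt{3Td\mathcal K}+\mathcal K.\tag{16}
$$

Multiplying (6) by $s_{t-1}/\tilde h_t$, where $s_0=1$, gives
$$
s_tJ_\Lambda(R_t)\le s_{t-1}J_\Lambda(R_{t-1})+C\kappa\,e(\varepsilon_t).
$$
Sum this inequality and (5) over $t$, and use (14)–(15). The result is
$$
s_TJ(\pi)\le d+C\kappa^{3/2}\mathcal E,\qquad H(\pi)-H(q)\le\tfrac d2\log s_T+C\kappa\mathcal E.
$$
The factor $s_T$ cancels in the Stam defect, so $\delta(\pi)d\le C\kappa^{3/2}\mathcal E$.

If $\mathcal K\le d$, then (16) gives $\mathcal E\le3\sqrt{Td\mathcal K}$, and hence $\mathcal K\ge B$ for a suitable $c\le1$. If $\mathcal K>d$, the same conclusion is immediate.

**Part (a).** Take $R=P$. If $\mathcal K=\infty$, there is nothing to prove.

**Part (b).** Take $R\propto\sqrt{PQ}$, for which $\mathcal K=-2\log\int\sqrt{PQ}$. By Jensen's inequality, this is at most $\mathrm{KL}(Q\|P)$.

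**Part (c).** Let $\mathcal K$ now denote the sum in (c), and apply Lemma 2 to $\pi_{t-1}\otimes K_t$. The $t$th summand equals $\varepsilon_t+k_t$, where $k_t=\mathrm{KL}(\pi_{t-1}K_t\|\pi_t)$. Apply (4) to $\pi_{t-1}$ and (15) to $\pi_t$. The same telescoping argument applies with $\mathcal E=\sum_t[e(\varepsilon_t)+e(k_t)]$, which again satisfies the bound in (16). ∎

### A.5 Proof of Corollary 1

**Part (a).** We show that $\mathbb E(\widehat Z/Z)^2\ge\exp(\mathrm{KL}(P\|Q)/N)$. The starting point is the second-moment recursion of Cérou et al. (2011).

Cut the path into blocks at the resampling times. The first block includes $x_0$ and starts from a dummy state. Let $P_j$ and $Q_j$ be the laws of block $j$ given its starting state, under $P$ and $Q$ respectively. Put $\ell_j=dP_j/dQ_j$ and $k_j=\mathbb E_P\log\ell_j$, so that $\sum_jk_j=\mathrm{KL}(P\|Q)$.

Let $p_j$ be the marginal of $P$ at the end of block $j$, and let $\omega_j$ be the corresponding $\gamma_t$ divided by $p_j$. Let $\Gamma_j$ be the weighted particle measure at that time, before resampling, divided by $\omega_j$. For the last block, $\Gamma_j(1)=\widehat Z/Z$. Take $\Gamma_0=p_0$ to be the unit mass at the dummy state, and $\omega_0=1$.

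Given $\Gamma_{j-1}$, the variable $\Gamma_j(f)$ is an average of $N$ i.i.d. terms with mean $\Gamma_{j-1}(P_jf)$. By Cauchy–Schwarz, their second moment satisfies
$$
\Gamma_{j-1}(\omega_{j-1})\;\Gamma_{j-1}\big(\omega_{j-1}^{-1}P_j(\ell_jf^2)\big)\ge\Gamma_{j-1}\Big(\sqrt{P_j(\ell_jf^2)}\Big)^2.
$$
Consequently,
$$
\mathbb E\,\Gamma_j(f)^2\ge\Big(1-\frac1N\Big)\mathbb E\,\Gamma_{j-1}(P_jf)^2+\frac1N\,\mathbb E\,\Gamma_{j-1}\Big(\sqrt{P_j(\ell_jf^2)}\Big)^2.\tag{17}
$$

We claim that, for all $f$ with values in $[1,\infty]$,
$$
\mathbb E\,\Gamma_j(f)^2\ge\exp\Big(2p_j(\log f)+\frac1N\sum_{i\le j}k_i\Big).
$$
This is an equality for $j=0$. Both functions on the right of (17) are at least 1, and Jensen's inequality gives
$$
\log P_jf\ge P_j\log f,\qquad \log P_j(\ell_jf^2)\ge P_j\log\ell_j+2P_j\log f.
$$
The induction step therefore gains the factor $1-1/N+e^{k_j}/N\ge e^{k_j/N}$. Take $f=1$ in the last block and apply Theorem 1(a).

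**Part (b).** Subadditivity of the square root gives $\mathbb E(\widehat Z/Z)^{1/2}\le\sqrt N\int\sqrt{PQ}$. Apply Markov's inequality and Theorem 1(b).

**Part (c).** Let $E=\{P>Q\}$. Then $Q(E)+P(E^c)=\int\min(P,Q)\le e^{-B/2}$.

Each particle has at most $N$ copies at each step. By induction, the expected number of final ancestral paths in $E$ is at most $N^{T+1}Q(E)$. By unbiasedness, the expected final weight of the paths in $E^c$ is $ZP(E^c)$. Thus
$$
\mathbb P(\widehat Z\ge Z/2)\le N^{T+1}Q(E)+2P(E^c)\le2N^{T+1}e^{-B/2}.\qquad∎
$$

### A.6 Proof of Theorem 2

Take $L_{t-1}(y,\cdot)=\mathcal N(\sqrt{1-1/t}\,y,\ I_d/t)$, whose drift is 2-Lipschitz. Under $P$, the state $X_t$ has the law of $\sqrt\lambda X_T+\sqrt{1-\lambda}\,G$, where $\lambda=t/T$ and $G\sim q$ is independent of $X_T$. In particular, $X_0\sim q$.

Let $e^{-U_t}$ be the density of $X_t$. For $\lambda<1$,
$$
\nabla^2U_t=\frac{I_d}{1-\lambda}-\frac{\lambda\operatorname{Cov}(X_T|X_t)}{(1-\lambda)^2}.
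$$
By Fact 3, its eigenvalues lie between $(1-\lambda+\lambda\beta)^{-1}$ and $(1-\lambda+\lambda/\beta)^{-1}$. Hence $\|\nabla^2U_t-I_d\|\le\beta t/T$, which also holds at $t=T$.

The negative log-density of $X_t$ given $X_{t-1}=x$ has Hessian $\nabla^2U_t+(t-1)I_d$. Its eigenvalues lie in $[t(1-\eta),t(1+\eta)]$, where $\eta=\beta/T\le1/4$.

Let $m_t(x)$ be the conditional mean, and take $K_t(x,\cdot)=\mathcal N(m_t(x),I_d/t)$. Since $Dm_t=\sqrt{t(t-1)}\operatorname{Cov}(X_t|X_{t-1})$, Fact 3 gives $\|Dm_t-I_d\|\le1/t+2\eta\le3\beta/t$. The forward drift is therefore $6\beta$-Lipschitz.

Fix $x$. The conditional law of $\sqrt t\,(X_t-m_t(x))$ is centered and proportional to $e^{-W}q$, with $\|\nabla^2W\|\le\eta$. For $s\in[0,2]$, let $\nu_s\propto e^{-sW}q$ and $\Phi(s)=\log q(e^{-sW})$. Each $\nu_s$ is $1/2$-strongly log-concave. For some $s\in(0,2)$,
$$
\log\int\nu_1^2/q=\Phi(2)-2\Phi(1)+\Phi(0)=\operatorname{Var}_{\nu_s}(W)\le2\nu_s(\|\nabla W\|^2).
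$$

Centering and integration by parts give $\nu_1(\nabla W)=0$, so $\nu_1(\|\nabla W\|^2)\le2\eta^2d$ by the Poincaré inequality. Fact 1 gives $W_2(\nu_1,\nu_s)\le2\nu_1(\|\nabla W\|^2)^{1/2}$. Hence $\nu_s(\|\nabla W\|^2)\le(1+2\eta)^2\,2\eta^2d$.

It follows that $\int\nu_1^2/q\le e^{9\eta^2d}$, uniformly in $x$. Integrating out the $T$ steps in turn proves the theorem. ∎

### A.7 Rearranging Cubes with Leapfrog Steps (Lemma 3)

Partition $\mathbb R^{2d}$ into cubes $\zeta(z+[0,1)^{2d})$ with labels $z\in\mathbb Z^{2d}$. For $0<\vartheta<1/2$, the *core* of a cube is $\zeta(z+[\vartheta,1-\vartheta]^{2d})$.

The next lemma uses the compute-and-erase idea of Bennett (1973). A similar encoding in digits appears in the analysis of coupling flows by Koehler et al. (2021).

**Lemma 3.** *Let $f$ be an injection between sets of labels with sup-norm at most an integer $W\ge1$. Some composition of $O(\log(dW/\vartheta))$ leapfrog steps, with $h\le1$ and 2-Lipschitz forces, translates the core of each cube $z$ in the domain of $f$ onto the core of cube $f(z)$.*

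*Proof.* Dilating $x$ and $v$ together preserves step sizes and Lipschitz constants, so assume $\zeta=1$.

**Linear maps.** Zero force gives $D_h(x,v)=(x+hv,v)$. The force $-2x$ with $h=1$ gives the rotation $O(x,v)=(v,-x)$. Since $O^4=(OD_1)^3=\mathrm{id}$, both $O^{-1}$ and $D_1^{-1}$ are compositions of steps. We therefore obtain every $D_s$ with $s\in\mathbb R$, and then every fixed matrix in $SL_2(\mathbb R)$ acting on $(x,v)$, in a constant number of steps.

**Translations.** The constant force $2u$ with $h=1$ gives $D_1$ followed by translation by $(u,2u)$. After cancelling $D_1$ and conjugating by a fixed matrix, we obtain translation by $(0,u)$. The number of steps does not depend on $u$.

**Shears.** Let $g$ be 1-Lipschitz. We realize $(x,v)\mapsto(x,v+g(x))$ on any given bounded set.

First translate $v$ by a large vector $u$. Define $g_0=g$ on the initial positions, and $g_0=0$ on the positions $x+v+u+g(x)$. For large enough $u$, this function is 1-Lipschitz, and it extends to $\mathbb R^d$ by Fact 4. A step with force $2g_0$ and $h=1$ gives
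$$
\big(x+v+u+g(x),\ v+u+g(x)\big).
$$
Now apply $D_1^{-1}$ and translate $v$ back.

If $g$ is $4^k$-Lipschitz, apply $(x,v)\mapsto(2x,v/2)$ a total of $k$ times. Then shear by the 1-Lipschitz field $2^{-k}g(2^{-k}\,\cdot)$ and undo the scaling. This takes $O(k+1)$ steps. Conjugation by $O$ gives the shears $(x,v)\mapsto(x+g(v),v)$.

**Encoding.** Write $f(i,k)=(i',k')$ with $i,k,i',k'\in\mathbb Z^d$, and put $r=3W$. Change the labels in four stages:
$$
(i,k)\to(i+rk,\ k)\to(i+rk,\ k'+ri')\to(i',\ k'+ri')\to(i',k').
$$
The label $i+rk$ determines $(i,k)$. The label $k'+ri'$ determines $(i',k')$ and, by injectivity, $(i,k)$. Each stage therefore translates one variable by a function of the other variable's label.

These translations have norm $O(W^2\sqrt d)$, and distinct cores are at least $2\vartheta$ apart. By Fact 4, each stage is the restriction of a shear with Lipschitz constant $O(W^2\sqrt d/\vartheta)$. ∎

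### A.8 Proof of Theorem 3

In this section, constants are absolute, and "polynomial" means at most $(d\kappa/\epsilon)^C$. It suffices to obtain error $C\epsilon$ when $\epsilon$ is below a small absolute constant. Put $n=\lceil\kappa/\epsilon^2\rceil$.

**Discretizing the endpoints.** For $p\in\{q,\pi\}$, Fact 2 and (4) give $p(\|x\|^2)\le\kappa d$ and $\operatorname{Var}_p(\log p)\le\kappa d$. With $R=\sqrt{\kappa d/\epsilon}$, the typical set
$$
\{x:\ \|x\|\le R,\ |\log p(x)+H(q)|\le R\}
$$
has $p$-mass at least $1-2\epsilon$.

The score of $p$ is Lipschitz and has mean zero, so its norm is at most $\beta(\|x\|+\sqrt{\kappa d})$. Choose a grid of *coarse* cubes of side $\eta\le1$, with $1/\eta$ polynomial, such that $\log p$ oscillates by at most $\epsilon$ on each cube meeting the ball of radius $R$. There are at most $G^d$ such cubes, with $G$ polynomial.

Keep the cubes that meet the typical set and have mass at least $\epsilon G^{-d}$. Their total mass is at least $1-3\epsilon$. Let $(a_i)$ and $(a'_l)$ be their normalized masses for $q$ and $\pi$, and let $\mu_0$ and $\mu_n$ be the corresponding piecewise constant densities. On their respective supports,
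$$
|\log(\mu_0/q)|\le C\epsilon,\qquad|\log(\mu_n/\pi)|\le C\epsilon.\tag{18}
$$
For independent $i\sim a$ and $l\sim a'$, the variable $\Delta=\log(a'_l/a_i)$ therefore satisfies $|\Delta|\le CR$ and $\mathbb E\Delta^2\le C\kappa d$.

**Interpolating the log-density.** Subdivide into *fine* cubes of side $\zeta=\eta/m$, where $m\ge Gn/\epsilon$ is a polynomial integer chosen below. For each $0<j<n$, assign to the pairs $(i,l)$ disjoint sets $S^j_{il}$, each consisting of
$$
\big\lceil m^d\,a_i^{j/n}(a'_l)^{1-j/n}\big\rceil
$$
fine cubes. The number being rounded is at least $n$. For each $j$, the total volume is at most $2G^{2d}$, so these sets fit in a box of polynomial side that does not depend on $m$.

Given $(i,l)$, draw $Y_0,\dots,Y_n$ independently and uniformly: $Y_0$ from coarse cube $i$, $Y_j$ from $S^j_{il}$, and $Y_n$ from coarse cube $l$. Let $\mu_j$ be the density of $Y_j$, and let $c_j$ be the density of $(Y_{j-1},Y_j)$. Both are constant on fine cubes. By construction,
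$$
\log\mu_j(Y_j)=\log(a_i/\eta^d)+j\Delta/n+O(1/n).
$$
Define $\lambda_j(x,x')=(\mu_j(x')/\mu_{j-1}(x))^{1/d}$. Under $c_j$, it follows that
$$
|\log\lambda_j|\le C,\qquad\mathbb E(\log\lambda_j)^2\le\frac{C\kappa}{n^2d}.\tag{19}
$$

**Choosing the maps.** For $x$ in the support of $\mu_{j-1}$, consider the random transition
$$
(x,v)\mapsto\big(x',\ \lambda_j(x,x')\,v\big),\qquad x'\sim c_j(x,\cdot)/\mu_{j-1}(x).\tag{20}
$$
It sends Lebesgue measure on $\{\mu_{j-1}>0\}\times\mathbb R^d$ to Lebesgue measure on $\{\mu_j>0\}\times\mathbb R^d$, because
$$
\int\frac{c_j(x,x')}{\mu_{j-1}(x)}\,\lambda_j(x,x')^{-d}\,dx=\frac{1}{\mu_j(x')}\int c_j(x,x')\,dx=1.
$$

We now use a randomized form of the cube approximation of Lax (1971). Choose a polynomial $R'\ge C\sqrt{nd/\epsilon}$, independent of $m$, such that $[-R',R']^d$ contains all the supports. Then choose $m$ so that also $\zeta ndR'\le\epsilon$.

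Index a matrix by the fine cubes in $[-R',R']^{2d}$. Its $(z,z')$ entry is the probability that (20) sends a uniform point of cube $z$ into cube $z'$, and is zero where (20) is undefined. Since (20) preserves volume, all row and column sums are at most one.

By Fact 5, there is a random partial injection $f_j$ for which $\mathbb P(f_j(z)=z')$ equals this entry. Take $f_1,\dots,f_n$ independent.

Given these injections, the sampler has $n$ stages. Stage $j$ draws a fresh momentum $v_j$ and applies the map of Lemma 3 for $f_j$, with $\vartheta=\epsilon/(nd)$ and no further refreshment. Write this stage as $(x_{j-1},v_j)\mapsto(x_j,v'_j)$. All labels are polynomial, so the total number of steps is $O(n\log(d\kappa/\epsilon))$.

**Bounding the weight.** We average over the injections as well as the run. By (18), we may start from $\mu_0$ instead of $q$ at a total variation cost of $C\epsilon$.

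Except with probability $C\epsilon$, every coordinate of $x_0,v_1,\dots,v_n$ is at least $\vartheta\zeta$ from the grid, and every $\|v_j\|$ is at most $\sqrt{nd/\epsilon}$. The maps of Lemma 3 preserve offsets within cubes, and $f_j$ is independent of its input.

Outside this exceptional event, the run can therefore be coupled with the chain of cubes generated by (20). In that chain:

- the position cubes are independent of $v_1,\dots,v_n$;
- consecutive position cubes have the joint law induced by $c_j$;
- the output momentum satisfies $\|v'_j-\lambda_jv_j\|\le C\zeta\sqrt d$.

On the coupling event, (1), (18) and the identity $\sum_jd\log\lambda_j=\log\mu_n(x_n)-\log\mu_0(x_0)$ give $\log(\widehat Z/Z)=\Xi+O(\epsilon)$, where
$$
\Xi=-\frac d2\sum_{j=1}^n\big(\lambda_j^2-1-2\log\lambda_j\big)-\frac12\sum_{j=1}^n(\lambda_j^2-1)\big(\|v_j\|^2-d\big).
$$
By (19), the first term has $L^1$ norm at most $C\kappa/n$. Given the position cubes, the summands of the second term are independent and centered. Its $L^2$ norm is therefore at most $C\sqrt{\kappa/n}$. Hence $\mathbb E|\Xi|\le C\epsilon$.

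Finally, unbiasedness gives
$$
\mathbb E|\widehat Z/Z-1|=2\,\mathbb E(1-\widehat Z/Z)_+\le2\,\mathbb E\min\{1,|\log(\widehat Z/Z)|\}\le C\epsilon.
$$
This bound holds on average over $(f_1,\dots,f_n)$, so it holds for some deterministic choice of them. ∎
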